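# Quasipolynomial Redundancy of Lifted Symmetry Breaking for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry breaking shrinks the search space of a relational theory while keeping a model from every orbit. Kopp, Singla and Kautz showed that a linear number of lex-leader constraints removes exponentially many models. We bound the number that remain. For every relational theory with $n$ constants in $t$ types, their predicate, in the lexicographic atom ordering, admits on average at most $2^{\frac12\sum_T\log^2|T|+O(t\log n\log\log n)}$ truth assignments per orbit, where $T$ ranges over the types. For every list of type sizes this is attained up to the error term. For one type and a fixed vocabulary of maximum arity $r\ge2$, reordering the atoms lowers the exponent to $O((\log n)^{r/(r-1)})$. For $n\times n$ matrices and $n$-vertex graphs ordered by rows, we determine the best trade-off between the number of lex-leader constraints and the number of admitted assignments, up to a factor $n^{O(\log\log n)}$. In these two settings, even $2^{n^{o(1)}}$ constraints cannot improve the leading term of the exponent. All counts are over the full space of truth assignments.

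## 1 Introduction

Symmetry-breaking predicates (SBPs) are constraints that discard truth assignments while retaining at least one from each orbit of a symmetry group [7]. Kopp, Singla and Kautz [12] brought them to MAP inference in relational theories. They partition the constants into classes $Z_1,Z_2,\dots$ that the evidence does not distinguish, and post one lex-leader constraint for each pair of consecutive constants in a class. Their main result [12, Theorem 5.2] is that this predicate, $CSBP(Z)$, removes $\Omega(\sum_i2^{|Z_i|})$ models and preserves one in every orbit.

This leaves open how close the predicate comes to removing all that can be removed. Take one binary predicate over $n$ interchangeable constants. The argument of [12] bounds the surviving fraction of the search space by about $n/2^n$, whereas the ideal fraction is about $1/n!$. We show that the true fraction is $2^{(1/2+o(1))\log^2n}/n!$.

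Our main result covers every relational theory, whatever its arities and however many classes it has. With $t$ types and the lexicographic atom ordering, the number of admitted models exceeds the number of orbits by a factor of at most
$$2^{\frac12\sum_T\log^2|T|+O(t\log n\log\log n)}.$$
This is tight up to the error term for every list of type sizes. For one type and a fixed vocabulary with a predicate of arity at least two, we obtain a smaller exponent from the same transpositions by reordering the atoms.

We then ask whether more lex-leader constraints would help. For $n\times n$ matrices ordered by rows, and $\log n+1\le s\le n$, the best family of at most $2^s$ constraints leaves $n^{\log(n/s)\pm O(\log\log n)}$ models per orbit on average. We prove a corresponding formula for graphs. For the reordered atoms and a single class, we show that no polynomial-size family improves our leading term.

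## 2 Background

**Relational Theories** A relational theory [12] consists of constant-free formulas, weights and evidence. Its $n\ge4$ constants are divided into $t$ nonempty disjoint types, and every argument position has a type. As in [12], a *model* is any truth assignment to the ground atoms. Predicates that the evidence fixes completely may be dropped from the vocabulary, and we drop them in examples.

A *term equivalent partition* $Z$ splits the types into classes such that the group $\Theta=\prod_i\mathrm{Sym}(Z_i)$ preserves the evidence. This group then preserves the weight of every model [12, Lemma 4.1].

Each type is ordered, and its classes inherit the order. The *rank* of a constant is its position in its type. The *lexicographic ordering* sorts atoms by predicate and then lexicographically by argument list. This is the ordering induced by the choices made in [12, Section 5.1].

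**Symmetry Breaking** An atom ordering turns models into binary strings. For $\theta\in\Theta$, the lex-leader constraint $SBP(\theta)$ admits the model $x$ if $x\le x\circ\theta$ lexicographically. For $\Pi\subseteq\Theta$, let $SBP(\Pi)=\bigwedge_{\theta\in\Pi}SBP(\theta)$. The predicate $CSBP(Z)$ is the case in which $\Pi$ consists of the transpositions of consecutive members of a class.

The least model of each orbit satisfies every lex-leader constraint [7]. All predicates in this paper therefore preserve a model in each orbit, and hence the MAP value.

The *redundancy ratio* [10] of a predicate is
$$\rho=\frac{\text{number of admitted models}}{\text{number of orbits of }\Theta\text{ on models}}\ge1.$$
We write $\log$ for the binary logarithm, and put $L=\log n$, $K=\lceil4L\rceil$ and $y_+=\max(y,0)$.

**Matrices and Graphs** The *matrix problem* has one binary predicate between two types, each of which is a single class. For this problem $n$ denotes the size of each type. The lexicographic ordering reads the matrix by rows.

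The *graph problem* has one atom for each unordered pair of $n$ vertices, and $\Theta=\mathrm{Sym}(n)$. Its *row-wise* and *column-wise* orderings read the upper triangle of the adjacency matrix by rows and by columns.

## 3 Related Work

The question studied here arises both in lifted inference and in constraint satisfaction. For matrices, $CSBP$ is the DoubleLex constraint of Flener *et al.* [9]. Shlyakhter [14] evaluated predicates of this kind by counting their solutions. Katsirelos, Narodytska and Walsh [11] showed that DoubleLex can leave $n!$ members of one orbit of $2n\times2n$ matrices, so our bounds cannot hold orbit by orbit. They also saw the redundancy ratio roughly double with each increase in matrix size up to six, and read this as support for the exponential worst case. Our results show that the ratio is quasipolynomial.

For graphs, Codish *et al.* [6] introduced predicates based on transpositions, and Heule [10] measured predicates by their redundancy ratio. Codish and Janota [4] and Codish, Janota and Stuckey [5] construct stronger predicates in the column-wise ordering and evaluate them experimentally, the latter on up to 25 vertices. Each of their graph patterns is implied by one lex-leader constraint, so Theorem 5.2 below also applies to sets of patterns. Our graded ordering extends the column-wise ordering to arbitrary arity. We know of no earlier determination of the asymptotic redundancy of DoubleLex or of the transposition predicates.

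Anders, Brenner and Rattan [1] show that complete predicates for matrices or graphs, if computable in polynomial time, would place graph isomorphism in coNP. They also derive complete circuits of quasipolynomial size from Babai's canonical form [2]. Those circuits are not lex-leader constraints, and our lower bounds do not concern them.

Two ingredients of our proofs are classical. The idea that $O(\log n)$ vertices of a random graph distinguish the others is due to Babai, Erdős and Selkow [3]. Our estimate of the number of orbits is the usual argument that almost all graphs are asymmetric [8].

## 4 Counting the Admitted Models

In this section we isolate the part of $CSBP(Z)$ that does most of the pruning, and use it to bound $\rho$. All proofs are in the supplementary material.

### 4.1 Term Signatures

The constraints of $CSBP(Z)$ overlap, because an atom may contain several constants. We remove the overlap by letting a constant use only atoms in which it has the largest rank.

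**Definition 4.1.** A *signature system* on a union of classes gives each of its constants $c$ a list of $\ell(c)$ atoms, with no atom listed twice in the system. Whenever $c<c'$ are consecutive in a class, we require that $\ell(c)\le\ell(c')$ and that $SBP((c\ c'))$ imply the following *signature inequality*: the values on the list of $c$ are lexicographically at most the values on the first $\ell(c)$ atoms of the list of $c'$.

Call a type *rich* if each of its constants occurs in at least $K$ atoms.

**Lemma 4.1.** In the lexicographic ordering, any union of rich types has a signature system with $\ell(c)=\min(\mathrm{rank}(c)-1,K)$.

**Lemma 4.2.** Given a signature system, put $\Delta(c)=\sum_{c'\in Y,\ c'\ge c}2^{-\ell(c')}$ for $c$ in the class $Y$. A uniformly random model satisfies all signature inequalities with probability at most
$$\prod_Y\frac1{|Y|!}\prod_{c\in Y}\bigl(1+|Y|\Delta(c)\bigr).$$

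### 4.2 The Lexicographic Ordering

In Lemma 4.2, the constant of rank $j$ in type $T$ costs a factor of about $1+|T|2^{-j}$. Only the first $\log|T|$ or so constants of each type matter, however the type is split into classes. This gives our main theorem.

**Theorem 4.1.** For every relational theory and term equivalent partition $Z$, the predicate $CSBP(Z)$ in the lexicographic ordering satisfies
$$\log\rho\le\sum_{|T|\ge K}\Bigl(\tfrac12(\log|T|+2)^2+6\Bigr)+\sum_{|T|<K}\log(|T|!),$$
where the sums are over types. In particular, $\log\rho\le\frac12\sum_T\log^2|T|+O(tL\log L)$, with an absolute implied constant.

**Corollary 4.1.** If every type is rich, the fraction of models admitted by $CSBP(Z)$ in the lexicographic ordering lies between
$$\frac1{\prod_i|Z_i|!}\qquad\text{and}\qquad\frac{2^{\sum_T(\frac12(\log|T|+2)^2+6)}}{\prod_i|Z_i|!}.$$

The constant $\frac12$ cannot be lowered.

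**Theorem 4.2.** Suppose that each type is a single class, and that the vocabulary consists of one predicate for each type, of arity at least two and with all arguments of that type. Then $CSBP(Z)$ in the lexicographic ordering has $\log\rho\ge\frac12\sum_T\log^2|T|-O(tL\log L)$.

### 4.3 The Graded Ordering

Theorem 4.2 shows that the lexicographic ordering need not benefit from high arity. Another ordering produces longer signatures.

**Definition 4.2.** The *graded ordering* sorts atoms by the largest rank among their arguments, then by the second largest, and then lexicographically. Ranks are counted with multiplicity, and a missing rank counts as zero.

For a vocabulary of maximum arity $r\ge2$, with $b$ predicates of that arity, let
$$\Phi=(r-1)\,b\left(\frac{L}{rb}\right)^{r/(r-1)}.$$
For the graph problem we set $r=2$ and $b=\frac12$, so that $\Phi=L^2/2$.

**Theorem 4.3.** For a fixed one-type vocabulary of maximum arity $r\ge2$, and any $Z$, the predicate $CSBP(Z)$ in the graded ordering has $\log\rho\le(1+o(1))\Phi$. For the graph problem, in either the row-wise or the column-wise ordering, it has $\log\rho\le\frac12(L+2)^2+5$.

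For one binary predicate on a single class, reordering thus reduces the leading term from $L^2/2$ to $L^2/4$. For one ternary predicate it reduces it to $2(L/3)^{3/2}$.

## 5 Breaking More Symmetries

In this section $\Pi$ is an arbitrary subset of $\Theta$, and $\rho(\Pi)$ is the redundancy ratio of $SBP(\Pi)$.

### 5.1 Row-Wise Orderings

**Theorem 5.1.** In the row-wise ordering, uniformly for $L+1\le s\le n$,
$$\min_{|\Pi|\le2^s}\log\rho(\Pi)=\begin{cases}L\log(n/s)\pm O(L\log L)&\text{for the matrix problem},\\[2pt] \frac12(L^2-\log^2s)\pm O(L\log L)&\text{for the graph problem}.\end{cases}$$

Informally, row $j$ of a sorted matrix begins with about $n/2^j$ zeros. A permutation that brings in a better row must anticipate where that many of its zeros lie. A family of $2^s$ permutations cannot do so until $j$ is about $\log(n/s)$, so the earlier rows are nearly free choices.

**Corollary 5.1.** For both problems in the row-wise ordering, no family of $2^{n^{o(1)}}$ lex-leader constraints improves the leading term of $\log\rho$ achieved by $CSBP$. A polynomial redundancy ratio requires at least $2^{n/(\log n)^{O(1)}}$ constraints.

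### 5.2 Graded Orderings

**Theorem 5.2.** Consider a fixed one-type vocabulary of maximum arity $r\ge2$ with a single class and the graded ordering, or the graph problem with the column-wise ordering. If $\log|\Pi|=o(\Phi)$, then $\log\rho(\Pi)\ge(1-o(1))\Phi$.

This includes every family of polynomial size. In these settings $CSBP$ therefore has $\log\rho=(1+o(1))\Phi$, and its leading term is optimal among such families.

## 6 Examples

**Pigeonhole Domain:** With $n$ pigeons and $n-1$ holes, as in [12], Corollary 4.1 bounds the admitted fraction by $2^{\log^2n+O(\log n)}/(n!\,(n-1)!)$.

**Advisor Domain:** This domain of [12] has three types, and its classes depend on the evidence. Theorem 4.1 gives $\rho=n^{O(\log n)}$ for every evidence set.

**DoubleLex:** By Theorems 4.1 and 5.1, the number of binary $n\times n$ matrices with sorted rows and columns is
$$D_n=\frac{2^{n^2}}{(n!)^2}\,2^{\log^2n\pm O(\log n\log\log n)}.$$
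For illustration, the exact counts in [13] give the following values.

| $n$ | 8 | 10 | 12 |
|---|---|---|---|
| $\log\bigl(D_n(n!)^2/2^{n^2}\bigr)$ | 6.2 | 8.0 | 9.7 |
| $\log^2n$ | 9.0 | 11.0 | 12.9 |

## 7 Conclusion and Future Work

For a bounded number of types, a linear number of lex-leader constraints reduces the search space to within a quasipolynomial factor of the number of orbits. In the settings of Section 5, no polynomial family improves the leading term of the exponent. Our lower bounds concern the orderings named there, and we do not know whether some other ordering permits polynomial redundancy with polynomially many lex-leader constraints. Our counts also concern the whole search space. Corresponding bounds for the solutions of restrictive hard constraints, and for solver running time, are left for future work.

---

# Supplementary Material

Probabilities refer to a uniformly random model $x$. In asymptotic arguments $n$ is sufficiently large.

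We view $g\in\Theta$ as a *labeling* that puts the constant $g(i)$ in position $i$. Labelings are compared by comparing the models $x\circ g$. A labeling is *admitted* if $x\circ g\le x\circ g\pi$ for all $\pi\in\Pi$. Let $X$ be the number of admitted labelings, so that $\mathbb EX=|\Theta|\Pr[x\text{ is admitted}]$. We use
$$\tfrac12\,\mathbb EX\le\rho\le\mathbb EX.\tag{1}$$
The upper bound always holds, since orbits have size at most $|\Theta|$.

We need the lower bound only for matrices, for graphs, and for one type forming a single class with a predicate of arity at least two. In these cases a permutation moving $a$ constants moves at least $a(n-2)/2$ atoms, so it fixes at most a $2^{-a(n-2)/4}$ fraction of the models. There are at most $(2n)^a$ such permutations. By Burnside's lemma, the number of orbits is $(1+o(1))/|\Theta|$ times the number of models, which proves (1).

## 4.1 Term Signatures

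*Proof of Lemma 4.1.* For a transposition $\theta$, the first atom $\alpha$ at which $x$ and $x\circ\theta$ differ satisfies $\alpha<\theta\alpha$. Thus $SBP(\theta)$ compares the strings $(x(\alpha))$ and $(x(\theta\alpha))$ over the atoms with $\alpha<\theta\alpha$, taken in order.

Let $c$ have rank $j$, and let $\alpha_1(c)<\alpha_2(c)<\cdots$ be the atoms containing it. The list of $c$ consists of the first $\ell(c)$ of these.

Fix $i\le\ell(c)$ and a position of $\alpha_i(c)$ holding $c$. Every other position holds a constant of rank at most $i$. Otherwise, substituting ranks $1,\dots,i$ there would give $i$ earlier atoms containing $c$. Since $i<j$, the constant $c$ occurs once and is the unique argument of largest rank. Hence no atom is listed twice.

Let $c'$ follow $c$ in its class and let $\theta=(c\ c')$. For $d\in\{c,c'\}$, let $A(d)$ be the set of atoms with $d$ in one position and ranks below $j$ in all others. Then $\theta$ maps $A(c)$ onto $A(c')$, preserving order. By the previous paragraph, the first $\ell(c)$ atoms containing $d$ lie in $A(d)$, so they are its first $\ell(c)$ members. Hence $\theta\alpha_i(c)=\alpha_i(c')>\alpha_i(c)$ for $i\le\ell(c)$.

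Every atom with $\alpha<\theta\alpha$ contains $c$. The comparison made by $SBP(\theta)$ therefore begins with the two signature strings. ∎

*Proof of Lemma 4.2.* Different classes use disjoint atoms, so consider one class $c_1<\dots<c_m$. Put $\delta_i=2^{-\ell(c_i)}$ and $\Delta_i=\Delta(c_i)$.

Extend the values on the list of $c_i$ by fresh random bits to the binary expansion of a real number $y_i$. The $y_i$ are independent and uniform on $[0,1]$. The signature inequalities imply $y_i\le y_{i+1}+\delta_i$. The numbers $w_i=y_i-\Delta_i$ then satisfy
$$w_1\le\dots\le w_m\le1,\qquad w_i\ge-\Delta_i.$$
The part of this region with exactly $a$ negative coordinates has volume at most $\Delta_1\cdots\Delta_a/(m-a)!$. The probability is thus at most
$$\frac1{m!}\sum_{a=0}^m\prod_{i\le a}(m\Delta_i)\le\frac1{m!}\prod_{i=1}^m(1+m\Delta_i).\qquad∎$$

## 4.2 The Lexicographic Ordering

For real $y$ we have $\sum_{\ell\in\mathbb Z}2^{-|y-\ell|}\le3$. Since $\log(1+2^u)\le u_++2^{-|u|}/\ln2$, any distinct integers $\ell_j$ satisfy
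$$\sum_j\log(1+2^{y-\ell_j})\le\sum_j(y-\ell_j)_++5.\tag{2}$$

*Proof of Theorem 4.1 and Corollary 4.1.* For a constant of rank $j$ in a rich type $T$, Lemma 4.1 gives $\Delta(c)\le2^{2-j}+n^{-3}$. Therefore
$$1+|T|\Delta(c)\le(1+|T|2^{2-j})(1+n^{-2}).$$
By (2) and $(1+n^{-2})^n\le2$, the product of these factors over $T$ is at most
$$R_T=2^{\frac12(\log|T|+2)^2+6}.$$
If all types are rich, Lemma 4.2 gives the upper bound in Corollary 4.1. The lower bound holds because each orbit retains a model.

In general, call a type *small* if $|T|<K$. Call it *poor* if it is neither small nor rich, and *regular* if it is rich and not small.

If a predicate has a position of poor type $T$, all its other positions have small types. Otherwise a constant of $T$ would occur in at least $K$ atoms. So the sets $A_T$ of atoms containing a constant of $T$, for poor $T$, are disjoint. Let $A_0$ consist of the remaining atoms.

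Let $\Theta'\le\Theta$ fix every constant of small type. Then $\Theta'=\Theta_0\times\prod_{T\text{ poor}}\Theta_T$, where $\Theta_0$ permutes the regular types and acts only on $A_0$, and $\Theta_T$ acts only on $A_T$.

For poor $T$, an assignment to $A_T$ gives each $c\in T$ a word, namely the values of the atoms containing $c$. The group $\Theta_T$ permutes these words within classes, and $CSBP(Z)$ sorts them. Hence the constraints for $T$ admit exactly $o_T$ assignments to $A_T$, where $o_T$ is the number of $\Theta_T$-orbits.

The signatures of regular types lie in $A_0$. By Lemma 4.2, the number of admitted models is at most
$$\Bigl(\prod_{T\text{ regular}}R_T\Bigr)\cdot\frac{2^{|A_0|}}{|\Theta_0|}\prod_{T\text{ poor}}o_T.$$
The expression after the dot is at most the number of $\Theta'$-orbits. Each $\Theta$-orbit splits into at most $[\Theta:\Theta']\le\prod_{T\text{ small}}|T|!$ of these. This proves the first bound of the theorem. The second follows from $\log(K!)=O(L\log L)$. ∎

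*Proof of Theorem 4.2.* Both the admitted models and the orbits factor over the types. It suffices to treat one type with $n$ constants and one predicate $P$. Bounded $n$ is covered by $\rho\ge1$.

Let $k=\lfloor L\rfloor$ and fix distinct constants $v_1,\dots,v_k$. Write $x(u,c)$ for the value of $P(v_1,\dots,v_1,u,c)$. For $j=k,k+1,\dots$, choose as $v_{j+1}$ an unplaced constant $c$ with least word $(x(v_1,c),\dots,x(v_j,c))$, breaking ties by rank.

This defines a labeling. The procedure reads only entries $x(v_i,v_j)$ with $i<j$, so all other atoms remain independent and uniform. Let $h=2\lceil\log K\rceil$, and impose three conditions.

1. $x(v_i,v_j)=0$ for $i<j\le k$. This has probability $2^{-\binom k2}$.
2. The constants still unplaced after $v_K$ have distinct words of length $K$. Given condition 1, this fails with probability at most $n^22^{-K}\le\frac12$.
3. $P(v_1,\dots,v_1)$ is false and $P(v_2,\dots,v_2)$ is true. In the matrix $(x(v_i,v_j))$, for $1\le i\le h/2$, row $2i$ begins with $(10)^{i-1}0$ and has diagonal entry $1$, while row $2i+1$ begins with $(10)^i$ and has diagonal entry $0$. The first $h$ entries of rows $h+1,\dots,K+1$ form a prescribed strictly increasing sequence of words.

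Condition 3 is consistent, since at least $2^{h-2}\ge K$ words exceed $(10)^{h/2}$. It prescribes $O(L\log L)$ unread atoms.

Under these conditions the labeling is admitted. The constraint for $(1\ 2)$ is decided favorably at the first atom. For $j\ge2$, the constraint for $(j\ \ j+1)$ first compares the initial $j-1$ entries of columns $j$ and $j+1$. It next compares the initial $j-1$ entries of the two rows, and then their diagonal entries.

The column comparison is never unfavorable, by condition 1 and the choice of the $v_j$. For $j>K$ it is strict by condition 2. For $2\le j\le K$, condition 3 resolves any tie favorably.

Different initial tuples give different labelings. Thus
$$\mathbb EX\ge(n-k)^k\,2^{-\binom k2-O(L\log L)}=2^{L^2/2-O(L\log L)},$$
and (1) completes the proof. ∎

## 4.3 The Graded Ordering

*Proof of Theorem 4.3.* For $c$ of rank $j$, list in graded order the atoms containing $c$ once and otherwise only ranks below $j$. These lists are disjoint, and each has length at least $rb(j-1)^{r-1}$.

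For $c'>c$, the listed atoms precede all other atoms containing $c$ or $c'$. The transposition $(c\ c')$ maps them, in order, onto an initial segment of the list of $c'$. Truncating the lists therefore gives a signature system with lengths $\ell_j=rb(j-1)^{r-1}$.

For graphs, in either ordering, the comparison for $(j\ \ j+1)$ begins with $\{1,j\},\dots,\{j-1,j\}$. These lists form a signature system with $\ell_j=j-1$, which is the same formula.

The $\ell_j$ are strictly increasing integers, so $\Delta(c)\le2^{1-\ell_j}$. By Lemma 4.2, (1) and (2),
$$\log\rho\le5+\sum_{j\ge1}(L+1-\ell_j)_+\le L+6+\int_0^\infty(L+1-rbu^{r-1})_+\,du=(1+o(1))\Phi.$$
For graphs the sum is at most $\frac12(L+2)^2$. ∎

## 5.1 Row-Wise Orderings

We treat both problems together. A graph is a symmetric matrix with zero diagonal, whose rows and columns are labeled in the same way. Two such matrices first differ above the diagonal, so in both problems models are compared row by row.

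**Cells and Profiles** Fix a tuple $(v_1,\dots,v_j)$ of distinct rows.

- The *free columns* are all columns for matrices, and the vertices outside the tuple for graphs.
- They are divided into *cells of level $j$* according to the word $(x(v_1,c),\dots,x(v_j,c))$. Cells are ordered by their words.
- A labeling that begins with the tuple is *sorted at level $j$* if it lists the free columns in cell order.
- A *candidate* is any row outside the tuple for matrices, and any vertex of the first nonempty cell for graphs.
- The *profile* of a candidate lists its number of ones in each cell, in cell order. Profiles are compared lexicographically.

Among labelings that begin with the tuple:

- **(F1)** The first $j$ rows are least exactly when the labeling is sorted at level $j$.
- **(F2)** The first $j+1$ rows are least only if row $j+1$ is a candidate of least profile.

Fact (F1) is lexicographic sorting. For (F2), once the first $j$ rows are least, row $j+1$ depends only on the candidate and the order within cells. It is least when zeros precede ones in each cell.

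**Typical Models** Let $h=\lceil3\log L\rceil$, and let $k$ satisfy
$$h<k,\qquad n/2^k\ge L^3.\tag{3}$$
For a $k$-tuple, let $C$ be the union of its first $2^h$ cells. If the tuple is extended to length $j\ge k$, the cells inside $C$ still come first. The corresponding initial part of a profile is the *$C$-profile*.

Call $x$ *typical* if the following hold.

- **(T1)** For every $k$-tuple, all $2^k$ cells have size between $n/2^{k+1}$ and $n/2^{k-1}$.
- **(T2)** For every $k$-tuple, any two rows outside it have different numbers of ones in one of the first $2^h$ cells.
- **(T3)** For every $K$-tuple, at most $8K$ free columns lie in cells of size greater than one.

Typicality is invariant under $\Theta$.

**Lemma 5.1.** Under (3), $x$ is typical with probability at least $1-n^{-6K}$. In a typical model, distinct candidates at any level $j\ge k$ have distinct $C$-profiles.

*Proof.* By Chernoff's bound, (T1) fails with probability at most $n^k2^ke^{-\Omega(L^3)}$.

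For (T2), fix a tuple whose cells are nonempty, and two other rows. At least $2^h-2$ of the first $2^h$ cells contain neither row as a vertex. In these cells the two counts agree independently, each with probability at most $\frac12$. The union bound is $n^{k+2}2^{2-L^3}$.

For (T3), call a free column a *repeat* if its word equals that of an earlier one. Given the earlier words, this has probability at most $n2^{-K}\le n^{-3}$. So a fixed tuple has at least $4K$ repeats with probability at most $n^{4K}n^{-12K}$. The number of columns in nonsingleton cells is at most twice the number of repeats. Hence (T3) fails with probability at most $n^{-7K}$. Summing gives the first claim.

Each level-$k$ cell in $C$ is a union of level-$j$ cells and, for graphs, some of $v_{k+1},\dots,v_j$. Two candidates agree on those vertices, because they lie in the same level-$j$ cell. Equal $C$-profiles would therefore contradict (T2). ∎

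Let $p_k=1$ for matrices and $p_k=2^{-\binom k2}$ for graphs. When $k=\log(n/s)\pm O(\log L)$, the main term in Theorem 5.1 equals $\log(n^kp_k)\pm O(L\log L)$.

*Proof of Theorem 5.1, upper bound.* If $s\le L^8$, use $CSBP$. It has at most $2n\le2^s$ constraints, and Theorems 4.1 and 4.3 give the claim.

Otherwise put $z=\lfloor s/(2L)\rfloor$ and $k=\lceil\log(n/z)\rceil+h+2$. Then (3) holds, and $k=\log(n/s)+O(\log L)$. Let $\Pi$ contain the consecutive transpositions together with:

- for matrices, every transposition of rows combined with every permutation of the first $z$ columns;
- for graphs, every permutation of the first $z$ vertices.

We have $|\Pi|\le2n+n^2z!\le2^s$. The consecutive transpositions force an admitted labeling to be sorted at every level.

Suppose that $x$ is typical, and consider an admitted labeling with rows $v_1,v_2,\dots$. By (T1), $|C|\le z/2$. Also $k\le z/2$, so $C$ lies within the first $z$ column positions.

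For $k\le j<K$, the row $v_{j+1}$ must be the unique candidate $w$ of least $C$-profile. If it were not, we could exchange it with $w$ and sort the remaining columns of each cell inside $C$ by their entries in $w$. This is a move in $\Pi$. It preserves the first $j$ rows and strictly decreases row $j+1$, a contradiction.

So the first $k$ rows determine the first $K$. By (T3), at most $(8K)!$ column orders remain. For matrices, each of them determines the order of the remaining rows, since these are sorted and are distinct by (T2).

For graphs, (T1) makes the all-zero cell nonempty at every level up to $k$. Hence $v_1,\dots,v_k$ is an independent set, which for a fixed tuple has probability $p_k$. In both problems, typical models contribute at most $n^kp_k(8K)!$ to $\mathbb EX$.

Atypical models contribute $|\Theta|\Pr[x\text{ is admitted and atypical}]$. Let $H\le\Theta$ fix the first $K$ constants of each type, so that $[\Theta:H]\le n^{2K}$. Let $Y_1$ count the arrangements of the last $n-K$ columns that sort them by their first $K$ entries. Define $Y_2$ likewise for the rows of a matrix, and put $Y_2=1$ for graphs.

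At most $Y_1Y_2$ labelings in $H$ are admitted, and $Y_1,Y_2$ are independent. Each is at most $n$ raised to the number of repeats among the relevant words. Hence $\mathbb EY_i^2\le(1+n^2n^{-3})^n\le e$. Averaging over $H$ and applying Cauchy–Schwarz bounds the atypical contribution by
$$n^{2K}\,\mathbb E[Y_1Y_2\mathbf 1_{\text{atypical}}]\le n^{2K}\cdot e\cdot n^{-3K}\le1.$$
Since $\log((8K)!)=O(L\log L)$, the result follows from (1). ∎

*Proof of Theorem 5.1, lower bound.* Fix $\Pi$ with $|\Pi|\le2^s$. Now put
$$z=\lceil s+L^3\rceil,\qquad k=\lfloor\log(n/z)\rfloor-1=\log(n/s)-O(\log L).$$
If $k\le h$, the claim follows from $\rho\ge1$. Otherwise (3) holds.

We show that each fixed $k$-tuple begins an admitted labeling with probability at least $p_k2^{-O(L\log L)}$. Summing over tuples and applying (1) then proves the bound.

**Step 1: permutations in $\Pi$ do not find long runs of zeros.** Consider one more property.

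- **(T4)** For every labeling sorted at level $K$, every $\pi\in\Pi$, and every row $w$ outside the first $K$, the row $w$ has a one in some column at a position among $\pi(1),\dots,\pi(z)$.

For matrices, $\pi$ here means its column part.

Fix a $K$-tuple and reveal its rows. If the tuple satisfies the condition in (T3), at least $z-9K-1$ of these positions hold a free column, other than $w$, that is alone in its cell. Such columns have the same positions in every sorted labeling, and their entries in row $w$ are unrevealed. Thus
$$\Pr[\text{(T3) holds and (T4) fails}]\le n^{K+1}\,2^s\,2^{-(z-9K-1)}\le n^{-6K}.$$

**Step 2: giving the chosen rows extra zeros.** Fix $v_1,\dots,v_k$. For graphs, condition on their being independent, at a cost of $p_k$. Let $C_0$ be the set of free columns of this tuple. Let $C_j\subseteq C_0$ consist of the columns on which $v_1,\dots,v_j$ all vanish, so that $C=C_{k-h}$.

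Write $\mathrm{ex}(w,S)$ for the number of zeros minus the number of ones of row $w$ in the columns $S$. Put
$$\lambda=100\sqrt{\ln L},\qquad\Lambda=100\sqrt{\ln n},\qquad\lambda_j=\max\bigl(\lambda,\ \Lambda\cdot0.9^{(k-h+1-j)_+}\bigr),$$
$$\sigma_j^2=|C_0|/2^{j-1},\qquad\tau_j=\lambda_j\sigma_j.$$
Then $\tau_{j+1}\le0.79\,\tau_j$ and $\sum_{j\le k}\lambda_j^2=O(k\lambda^2+h\Lambda^2)=O(L\log L)$. Let $E$ be the event that
$$\tau_j\le e_j:=\mathrm{ex}(v_j,C_{j-1})\le1.1\,\tau_j\qquad(1\le j\le k).$$

We have $|C_j|=(|C_{j-1}|+e_j)/2$ and $\sigma_k^2\ge L^3$. So the first $j-1$ conditions imply
$$1\le\frac{|C_{j-1}|}{\sigma_j^2}=1+\sum_{i<j}\frac{e_i}{\sigma_i^2}\le1+O(\Lambda/\sigma_k)\le2.\tag{4}$$

By the standard entropy estimate for binomial coefficients, a sum of $m$ random signs equals a given $u$ of the right parity, with $|u|<m$, with probability at least $(2m)^{-1/2}2^{-u^2/m}$. The window for $e_j$ contains at least $\sigma_j$ such values. By (4), the $j$th condition has conditional probability at least $2^{-1-1.21\lambda_j^2}$. Hence $\Pr[E]\ge2^{-O(L\log L)}$.

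**Step 3: no later row among the first $K$ competes.** Extend the tuple to $v_1,\dots,v_K$ by repeatedly choosing a candidate of least $C$-profile, breaking ties by rank. We claim that, given $E$, with probability $1-o(1)$,
$$\mathrm{ex}(v_i,C_{j-1})<e_j\qquad\text{for all }j\le k\text{ and }j<i\le K.\tag{5}$$

Condition on a chain $C_1,\dots,C_k$ satisfying $E$. Apart from the independence condition for graphs, this fixes exactly the entries $x(v_i,c)$ with $i\le k$ and $c\in C_{i-1}$. By Hoeffding's inequality, a sum of at most $2\sigma_j^2$ fresh signs reaches $0.1\tau_j$ with probability at most $e^{-\lambda^2/400}=L^{-25}$. We apply this to at most $K^2$ sums.

For $j<i\le k$, the entries of $v_i$ in $C_{j-1}\setminus C_{i-1}$ are fresh. Outside the exceptional events,
$$\mathrm{ex}(v_i,C_{j-1})\le e_i+0.1\tau_j\le(1.1\cdot0.79+0.1)\tau_j<\tau_j.$$

For $i>k$, split $C_{j-1}$ into its parts inside and outside $C$. The inside part is $C_{m-1}$, where $m=\max(j,k-h+1)$ and $\lambda_m=\Lambda$. By (4) and Hoeffding's inequality, a given row outside the $k$-tuple has excess above $\tau_m/2$ on $C_{m-1}$ with probability at most $n^{-500}$. This allows for a diagonal zero. So with probability $1-o(1)$ no such row does, for any such $m$.

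The choice of $v_{k+1},\dots,v_K$ depends only on the first $k$ rows and on entries in the columns $C$. For graphs, $|C_k|>K$, so all candidates lie in $C_k$, and the only further entries read have both endpoints in $C$. In both problems, the entries of $v_i$ in $C_{j-1}\setminus C$ are therefore fresh. Outside the exceptional events,
$$\mathrm{ex}(v_i,C_{j-1})\le\tau_m/2+0.1\tau_j<\tau_j.$$
This proves (5).

The conditions of Steps 2 and 3 hold together with probability at least $p_k2^{-O(L\log L)}$, which is much larger than $2n^{-6K}$. With probability of the same form, $x$ is in addition typical and satisfies (T4). Assume all these properties.

**Step 4: an admitted labeling.** Let $g$ be a least labeling among those beginning with $v_1,\dots,v_k$. By (F2) and Lemma 5.1, it continues with $v_{k+1},\dots,v_K$. By (F1), it is sorted at levels $k,\dots,K$. It is then sorted at lower levels too; for graphs this uses the independence of $v_1,\dots,v_k$. Each of its first $k$ rows begins with at least $|C_k|\ge n/2^{k+1}\ge z$ zeros.

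Suppose that $x\circ g\pi<x\circ g$ for some $\pi\in\Pi$. By the choice of $g$, there is a first position $j\le k$ at which $g\pi$ has a row $w\ne v_j$. By (F1), the first $j-1$ rows of the two models are equal, and $g\pi$ is sorted at level $j-1$. So row $j$ of $x\circ g\pi$ is at most row $j$ of $x\circ g$.

Both labelings place the all-zero cell of level $j-1$ in the same positions, and any earlier entries of row $j$ are zero in both. In these positions, row $j$ of $x\circ g$ consists of zeros followed by ones, and all those ones lie in $C_{j-1}$. It follows that $w$ has no more ones in $C_{j-1}$ than $v_j$ has.

By (5), $w$ is not among $v_{j+1},\dots,v_K$, so it lies outside the $K$-tuple. But row $j$ of $x\circ g\pi$ must also begin with $z$ zeros. Thus $w$ vanishes on the columns that $g$ places at $\pi(1),\dots,\pi(z)$, contradicting (T4). Hence $g$ is admitted. ∎

*Proof of Corollary 5.1.* For $\log s=o(L)$, Theorem 5.1 matches the leading terms in Theorems 4.1 and 4.3. If $\log\rho=O(L)$, it forces $\log(n/s)=O(\log L)$. ∎

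## 5.2 Graded Orderings

*Proof of Theorem 5.2.* Let $N(i)$ be the number of atoms over a set of $i$ constants. It is a polynomial with leading term $bi^r$. Call a set *null* if all atoms over it are false. The first $N(i)$ atoms in the ordering are those over the first $i$ constants.

Fix a small $\varepsilon>0$, and put $\kappa=(L/(rb))^{1/(r-1)}$ and $k=\lfloor(1+3\varepsilon)\kappa\rfloor$. For large $n$,
$$N(i)-N(i-1)\ge(1+\varepsilon)L\qquad\text{whenever }i\ge k-\varepsilon\kappa.$$

Fix a $k$-set $B$ and condition on its being null. Given an order of $B$, the *word* of $c\notin B$ lists, in the atom ordering, the values of the atoms containing $c$ once and otherwise only members of $B$. Its length is at least $rbk^{r-1}\ge(1+\varepsilon)L$. Equality of words does not depend on the order of $B$. With probability $1-o(1)$, the following three statements hold.

(a) *No null $k$-set has between $1$ and $\varepsilon\kappa$ elements outside $B$.* There are at most $(kn)^a$ sets with $a$ such elements. Each is null with probability $2^{-(N(k)-N(k-a))}\le n^{-(1+\varepsilon)a}$. The sum over $a\ge1$ is $o(1)$.

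(b) *No $q=\lceil2+1/\varepsilon\rceil$ constants have the same word.* The failure probability is at most $n^qn^{-(1+\varepsilon)(q-1)}\le n^{-\varepsilon}$.

(c) *Let $g$ list $B$ first and the other constants in nondecreasing order of their words. If $\pi\in\Pi$, and $a>\varepsilon\kappa$ of the positions $\pi(1),\dots,\pi(k)$ exceed $k$, then the constants that $g$ puts at those $a$ positions do not form a null set.*

To prove (c), reveal all words and assume (b). For a fixed order of $B$ and a fixed $\pi$, there are at most $q^k$ possibilities for these constants. Each possibility spans $N(a)-O(a)=\Omega_\varepsilon(\Phi)$ atoms containing at least two distinct constants, all of them unrevealed. Since $k\log k=o(\Phi)$, the failure probability is at most
$$|\Pi|\,k!\,q^k\,2^{-\Omega_\varepsilon(\Phi)}=o(1).$$

Assume (a)–(c), and let $g$ be a least labeling among those that list $B$ first, in any order. It satisfies the constraint of every permutation that preserves $\{1,\dots,k\}$.

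In particular it satisfies the constraints for $(j\ \ j+1)$ with $j>k$. As in the proof of Theorem 4.3, these comparisons begin with the words, so $g$ lists the words in nondecreasing order.

If $\pi\in\Pi$ does not preserve $\{1,\dots,k\}$, then by (a) and (c) the first $k$ constants of $g\pi$ do not form a null set. The model $x\circ g$ begins with $N(k)$ zeros and $x\circ g\pi$ does not. Hence $g$ is admitted.

Different sets $B$ give different labelings, so $\mathbb EX\ge\frac12\binom nk2^{-N(k)}$. By (1),
$$\log\rho(\Pi)\ge kL-bk^r-o(\Phi)=b\kappa^r\bigl(r(1+3\varepsilon)-(1+3\varepsilon)^r\bigr)-o(\Phi).$$
Since $\Phi=(r-1)b\kappa^r$, letting $\varepsilon\to0$ proves the theorem. ∎
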